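# Estimating the coefficients of nonlinear models with fixed designs beyond the square-root barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $y=f(X\beta)+\epsilon$, where $X$ is a fixed $n\times p$ matrix, $f$ is known with $f'>0$, the entries of $X\beta$ lie in a known compact interval, and the errors are independent and sub-exponential with unknown laws. Suppose $f$ is analytic or, more generally, of Gevrey class. We construct a randomized estimator that is asymptotically linear in every direction whenever the maximum leverage of $X$ is at most $(\ln n)^{-K}$, for a constant $K$. The estimator is efficient in exponential linear and binary models, and $p$ can be as large as $n/(\ln n)^K$.

For $n\ll p$, we assume bounded entries and a sparse eigenvalue condition. The method then recovers the support and has the oracle expansion with up to $n/\mathrm{polylog}(np)$ nonzero coefficients, each of size at least $\mathrm{polylog}(np)/\sqrt n$.

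For binary responses we prove that Gevrey smoothness is necessary for the first result, and we determine the critical polynomial order of the leverage for each link of finite smoothness. The best value of $K$ is left open.

## 1 Introduction

Logistic regression and many other standard models have the form
$$
y=f(X\beta)+\epsilon, \tag{1.1}
$$
where a known link $f$ acts on each coordinate. Chi (2009) bounded the $L_2$ error of $L_0$ regularized estimators for fixed incoherent designs and analytic links, and raised the question whether analyticity is needed. Chi (2010) obtained bounds of this kind for the Lasso under finite smoothness.

An $L_2$ bound says little about an individual coefficient. In the linear model, least squares is unbiased, and its contrasts are asymptotically normal once the maximum leverage tends to zero (Huber, 1973). With a nonlinear link, the maximum likelihood estimator (MLE) of one coefficient can have bias of order $p/n$. The classical normal approximations accordingly need roughly $p^2=o(n)$ (Portnoy, 1988; He and Shao, 2000). In sparse models the same barrier restricts the number of nonzero coefficients (Fan and Lv, 2011; van de Geer et al., 2014). It is natural to ask whether the barrier belongs to these estimators or to the model.

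The barrier has been passed in other settings. For i.i.d. data, the jackknife reaches $p$ of order nearly $n^{2/3}$ (Lin et al., 2024). For Gaussian rows, the bias of the logistic MLE can be corrected (Sur and Candès, 2019; Chen and Mazumdar, 2026). Bonhomme et al. (2024) reduce incidental parameter bias to any fixed order when the likelihood is known.

The closest work is on smooth functionals, where the terms of a Taylor expansion are estimated without bias (Ibragimov et al., 1986; Robins et al., 2008; Koltchinskii and Li, 2023). This approach reaches dimension $n/\mathrm{polylog}(n)$ for certain functionals of an i.i.d. mean (Chang and Kuchibhotla, 2026).

To our knowledge, these methods do not cover (1.1) for an arbitrary fixed design of nearly linear dimension. There are two obstacles. First, each row is observed only once, so disjoint subsamples estimate different quantities. Second, the hat matrix can have $L_\infty$ operator norm of order $\sqrt p$. Terms of an expansion can therefore have very large coordinates, and their powers are uncontrolled.

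We show that for analytic links, and under the standing assumptions of Section 2.2, Huber's leverage condition only has to be strengthened by a power of $\ln n$. We also show that smoothness decides how large the dimension can be. For binary responses, the links that allow such a result are exactly those of Gevrey class.

The estimator imitates a gradient iteration run on the unobserved mean of $y$. Each iterate is represented by a series of statistics. At every step, each term of the series is recentered by a fresh estimate of itself, which removes the large coordinates. The underlying iteration is of the type used by Kakade et al. (2011), and the thresholding follows Jain et al. (2014). Expanding $f$ about a succession of centers is in the spirit of Chi (2009).

Section 2 reduces the problem to two conditions. Section 3 states the upper bounds and Section 4 the converse. Section 5 constructs statistics that satisfy the two conditions. The remaining proofs are in Section 6.

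## 2 Preliminaries

### 2.1 Notation

The rows of $X$ are $X_i^\top$, and $X_S$ consists of the columns indexed by $S$. For $u\in\mathbb R^p$, the vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. We identify it with an element of $\mathbb R^S$. The support of $u$ is $\mathrm{spt}(u)$. Products and functions of vectors in $\mathbb R^n$ are taken coordinatewise. Euclidean and spectral norms are written $\|\cdot\|$.

Put $\theta=X\beta$, $\ell=\lceil\ln(np)\rceil$, and $\mathcal D(I)=\{u: X_i^\top u\in I\text{ for all }i\}$. If $X$ has full column rank, let
$$
h(X)=\max_i X_i^\top(X^\top X)^{-1}X_i,\qquad \|v\|_X^2=v^\top(X^\top X)^{-1}v .
$$
Thus $h(X)$ is the maximum leverage, and $\|v\|_X$ is the standard error for $v^\top\beta$ in a linear model with unit noise.

### 2.2 Assumptions on the link and the errors

Throughout, $f$ is continuously differentiable on an open interval $J$, with $f'>0$. We assume $\beta\in\mathcal D(I)$ for a known compact interval $I\subset J$ of positive length. The errors are independent, with
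$$
\mathsf E\epsilon_i=0,\qquad \mathsf E e^{|\epsilon_i|/\sigma}\le 2 .
$$
Their laws may depend on $i$ and on $\beta$.

We call $f$ *Gevrey* if on each compact subinterval of $J$ there are $C$ and $\gamma\ge 1$ with
$$
|f^{(m)}|\le C^{m+1}(m!)^\gamma\quad\text{for all }m .
$$
The exponent $\gamma$ is the order. Analytic functions have order 1. We write $C^\alpha(J)$ for the local Hölder class.

Fix a positive continuous weight function $\psi$ on $I$, extended to $\mathbb R$ by its endpoint values. For a set $S$ of columns, define
$$
\Xi_S=\big(X_S^\top\mathrm{diag}[\psi(\theta)f'(\theta)]X_S\big)^{-1}X_S^\top[\psi(\theta)\epsilon]. \tag{2.1}
$$
This is the linear term in the classical expansion of the quasi-likelihood estimator. We write $\Xi$ when $S$ contains all columns.

Limits are taken as $n\to\infty$. Constants and rates of convergence may depend on $f,I,\psi,\sigma$ and on the fixed parameters of the statement at hand. They are uniform in $p$, $X$, $\beta$, the contrast, and the error laws.

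### 2.3 General form of the estimator and line of argument

We reparametrize so that $\theta=Ub$. Here $b$ is supported on a nonrandom set $S_*$, and the eigenvalues of $U_{S_*}^\top U_{S_*}$ lie in $[\lambda,1]$ for a constant $\lambda>0$.

Reserve a set $\mathcal R$ of rows by including each row independently with probability $o(1)$, independently of $y$. From the responses in $\mathcal R$ and auxiliary randomness, compute a set $\hat S$ and vectors $\tilde\theta,\tilde a,\hat c\in\mathbb R^n$. With $c=f(\theta)-\tilde a\theta$, the model is exactly
$$
y=\tilde a\,Ub+c+\epsilon .
$$
The vector $\hat c$ is an estimate of $c$. Put $\tilde\psi_i=\psi(\tilde\theta_i)1\{i\notin\mathcal R\}$ and
$$
\hat b=\tilde W(y-\hat c),\qquad 
\tilde W=\big(U_{\hat S}^\top\mathrm{diag}[\tilde\psi\tilde a]U_{\hat S}\big)^{-1}U_{\hat S}^\top\mathrm{diag}[\tilde\psi]. \tag{2.2}
$$
Set $\tilde W=0$ if the inverse does not exist. Let $W$ be the same matrix formed with $S_*,\psi(\theta),f'(\theta)$ in place of $\hat S,\tilde\psi,\tilde a$.

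**Condition H1.** $\Pr\{\hat S=S_*\}\to1$, and
$$
\|\tilde\theta-\theta\|_\infty+\|\tilde a-f'(\theta)\|_\infty+\|\mathrm{diag}[1_{\mathcal R}]U_{S_*}\|=o_P(1).
$$

**Condition H2.** There is a $\sigma$-field $\mathcal B$ for which $\mathcal R,\hat S,\tilde\theta,\tilde a$ are measurable, such that $w^\top(\hat c-c)=o_P(1)$ for every $\mathcal B$-measurable $w$ with $\|w\|\le1$.

**Proposition 2.1.** *Under H1 and H2, every nonrandom unit vector $v$ satisfies*
$$
v^\top(\hat b-b)=v^\top W\epsilon+o_P(1).
$$

*Proof.* We have $\|W\|=O(1)$, and H1 gives $\|\tilde W-W\|=o_P(1)$. With probability tending to one,
$$
\hat b-b=\tilde W\epsilon+\tilde W(c-\hat c).
$$
By H2, the second term is $o_P(1)$ in the direction $v$.

Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'=1_{\mathcal R}\epsilon$. Then $(\tilde W-W)\epsilon=(\tilde W-W)\epsilon''-W\epsilon'$. Given the reserved data and the auxiliary randomness, $v^\top(\tilde W-W)\epsilon''$ has mean zero and variance $o_P(1)$. The variable $v^\top W\epsilon'$ has mean zero and variance $o(1)$, because each row is reserved with probability $o(1)$. $\square$

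The difficulty lies in H2. The error $\hat c-c$ may have a large norm, but its bias must have a norm that tends to zero.

## 3 Estimation and selection

### 3.1 Main results

**Theorem 3.1.** *Let $X$ have full column rank. Suppose one of the following holds.*

*(a) The link $f$ is Gevrey and $h(X)\le(\ln n)^{-K}$, where $K=K(f,I)$ is large enough. For analytic $f$, one can take $K=30$.*

*(b) $f\in C^\alpha(J)$ with $\alpha>1$, and $h(X)\le n^{-\nu}$ with $\nu>1/\alpha$.*

*Then there is a randomized estimator $\hat\beta$ such that, for every $\beta\in\mathcal D(I)$ and nonrandom $v\neq0$,*
$$
v^\top(\hat\beta-\beta)=v^\top\Xi+o_P(\|v\|_X).
$$

The next result allows $n\ll p$.

**Theorem 3.2.** *Let $f$ be Gevrey and $\lambda\in(0,1]$. There are constants $K,c_0>0$ with the following property. Suppose $|X_{ij}|\le1$, and that for an integer $1\le s\le\min(p,n/\ell^K)$,*
$$
\lambda n\|u\|^2\le\|Xu\|^2\le n\|u\|^2\quad\text{whenever }|\mathrm{spt}(u)|\le3s .
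$$
*Then there are a randomized selection $\hat S$ and an estimator $\hat\beta$ supported on $\hat S$ such that, for every $\beta\in\mathcal D(I)$ with*
$$
|\mathrm{spt}(\beta)|\le c_0s,\qquad \min_{j\in\mathrm{spt}(\beta)}|\beta_j|\ge \ell^6/\sqrt n,
$$
*and every nonrandom unit vector $v$,*
$$
\Pr\{\hat S=\mathrm{spt}(\beta)\}\to1,\qquad v^\top(\hat\beta-\beta)=v^\top\Xi_{\mathrm{spt}(\beta)}+o_P(n^{-1/2}).
$$

### 3.2 Comments

In Theorem 3.1, write $v^\top\Xi=\sum_iw_i\epsilon_i$. Then $\|w\|\asymp\|v\|_X$ and $\|w\|_\infty=O(\sqrt{h(X)}\,\|v\|_X)$. If the error variances are bounded away from zero, Lyapunov's theorem gives asymptotic normality. The same argument applies to Theorem 3.2.

In an exponential linear model with cumulant function $\Lambda$, the link $f=\Lambda'$ is analytic. For $\psi=1$, the covariance of (2.1) is the inverse Fisher information. For binary responses with a general link, the choice $\psi=f'/[f(1-f)]$ has the same effect. In both cases the estimator is efficient. By H1, its variance can be estimated by substituting $\tilde\theta$ for $\theta$.

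Apart from normalizing the design and solving (2.2), the estimator uses $np\,\ell^{O(1)}$ arithmetic operations and derivative evaluations. The logarithmic powers have not been optimized and are too large to guide practice. Our proof also needs independent errors, whereas the tail assumption of Chi (2009) allows dependence.

### 3.3 Logistic regression

Both theorems apply to the logistic link. They also apply to its version with known label flipping probabilities,
$$
f(t)=\frac{p_{01}+p_{11}e^t}{1+e^t},\qquad p_{01}<p_{11}. \tag{3.1}
$$
When all leverages are of order $p/n$, every contrast can therefore be estimated efficiently for $p=o(n/(\ln n)^{30})$.

For comparison, let $p$ be a power of two. Let $X$ consist of $m$ stacked copies of a $p\times p$ Hadamard matrix whose first column is all ones. Then
$$
n=mp,\qquad X^\top X=n\,\mathrm{Id},\qquad h(X)=1/m. \tag{3.2}
$$
The observations form $p$ groups of size $m$. The $p$ linear predictors range freely over $I$, and $\beta_1$ is their average. The logistic MLE of $\beta_1$ averages $p$ empirical logits. It has the classical incidental parameter bias of order $1/m=p/n$, although the design is orthogonal.

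## 4 Necessity of smoothness

In this section $0<f<1$, and the $y_i$ are independent Bernoulli variables with means $f(X_i^\top\beta)$.

We say that $f$ has *linear precision on $I$ at leverage $h_n$* if for each $\eta>0$ there is $C$ with the following property. For all large $n$, all $X$ with $h(X)\le h_n$, and all $v$, some possibly randomized estimator is within $C\|v\|_X$ of $v^\top\beta$ with probability at least $1-\eta$, for every $\beta\in\mathcal D(I)$.

**Theorem 4.1.**

1. *The link $f$ is Gevrey if and only if, for each $I$, it has linear precision on $I$ at leverage $(\ln n)^{-K}$ for some $K$.*
2. *Let $0<\nu<1$. If $f\in C^\alpha(J)$ for some $\alpha>1/\nu$, then $f$ has linear precision on every $I$ at leverage $n^{-\nu}$. Conversely, that property implies $f\in C^\alpha(J)$ for all $\alpha<1/\nu$.*
3. *If $f$ has linear precision on $I$ at leverage $c_1/\ln n$ for some $c_1>0$, then $f$ is analytic in the interior of $I$. If this holds for every $c_1$, then $f^{-1}$ extends from $f(I)$ to an entire function.*

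The inverse of (3.1) is not entire. Hence $h(X)\to0$ does not suffice for logistic regression, and the infimum of the admissible exponents $K$ lies between 1 and 30. The exponent in part 2 agrees with the one found by Koltchinskii and Zhilova (2021) for classes of functionals of a Gaussian mean. Here it applies to each individual link.

## 5 Construction of the estimator

### 5.1 Setup

We replace $f$ by two entire functions. One is strongly increasing on the whole line, and the other is bounded.

**Lemma 5.1.** *There are constants $0<d\le L$ such that, for all small $\varrho>0$, there are entire functions $F,H$, real on $\mathbb R$, that satisfy on $\mathbb R$*
$$
F'\ge d,\qquad |H|\le L,\qquad |\Phi^{(m)}|/m!\le L\varrho^{1-m}\quad(\Phi\in\{F,H\},\ m\ge1). \tag{5.1}
$$
*As $\varrho\to0$, $F'\to f'$ uniformly on $I$. Let $\zeta=\sup_I(|F-f|+|H-f|)$. If $f\in C^\alpha(J)$ with $\alpha>1$, then $\zeta=O(\varrho^\alpha)$. If $f$ has Gevrey order $\gamma>1$ near $I$ and $\varrho=\ell^{-2\gamma}$, then $\zeta\le e^{-2\ell}$ for large $n$.*

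Put $\kappa=d\lambda/L$ and fix an integer $s\le p$. We assume that the eigenvalues of $U_S^\top U_S$ lie in $[\lambda,1]$ whenever $|S|\le3s$, and that
$$
h:=3s\max_{i,j}U_{ij}^2\le\varrho^2\ell^{-24},\qquad \zeta\le n^{-1/2}\ell^{-4},\qquad\varrho\to0. \tag{5.2}
$$
We treat two cases together.

- *Dense case:* $s=p$ and $S_*=\{1,\dots,p\}$.
- *Sparse case:* $S_*=\mathrm{spt}(b)$, $|S_*|\le\kappa^2s/5$, and $|b_j|\ge\ell^6$ on $S_*$.

### 5.2 Folds and series

Let
$$
k=2\ell,\qquad T=\lceil3\ell/\kappa\rceil,\qquad M=\ell^3 .
$$
Form $2T+1$ *blocks*, each consisting of $k$ *folds* indexed modulo $k$. Assign the rows independently. A row goes to any given fold with probability $1/M$, and to no fold with the remaining probability. The assigned rows form $\mathcal R$, so each row is reserved with probability $O(1/\ell)$.

The data of a block are written $\omega=(\omega_1,\dots,\omega_n)$. Here $\omega_i$ either says that row $i$ is absent from the block, or gives its fold and its response. The observed blocks are $\omega^1,\dots,\omega^{2T}$ and $\omega^*$.

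Let $D_j(\omega)\in\mathbb R^n$ be $M$ times the indicator of fold $j$, and let $E_j=D_j-1$. Let $\tau$ be the cyclic relabeling of folds for which $D_1(\tau^j\omega)=D_{j+1}(\omega)$.

A *series* is a sequence $A=(A_1,\dots,A_k)$ of vector-valued functions of $\omega$, where $A_r$ depends only on folds $1,\dots,r$. A function of fold 1 is regarded as a series with only a first term. For $\mathbb R^n$-valued series, define the associative product
$$
(A*A')_r(\omega)=\sum_{j=1}^{r-1}A_j(\omega)\,A'_{r-j}(\tau^j\omega),\qquad r\le k .
$$
The two factors in each summand use disjoint folds.

### 5.3 The recursion

The state at step $t$ consists of a vector $u\in\mathbb R^p$ and an $\mathbb R^p$-valued series $B$. They are determined by the first $2t$ blocks and are supported on a common set of at most $s$ coordinates. The statistic $u+\sum_rB_r(\omega^*)$ is the current estimate of $b$. At step 0, $u=0$ and $B=0$.

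Given the state, put $\tilde\theta=Uu$ and $A=UB$. For $\Phi\in\{F,H\}$, put
$$
Q^\Phi=\sum_{m=2}^k\frac{\Phi^{(m)}(\tilde\theta)}{m!}A^{*m},\qquad \Phi[A]=\Phi'(\tilde\theta)A+Q^\Phi .
$$
Define
$$
R=D_1y-F(\tilde\theta)-E_1H(\tilde\theta),\qquad 
Z=B+L^{-1}U^\top\{R-F[A]-E_1*H[A]\}. \tag{5.3}
$$
This imitates the map
$$
x\mapsto x+L^{-1}U^\top\{D_1\,\mathsf Ey-F(Ux)-E_1H(Ux)\},
$$
which nearly fixes $b$ whichever rows fold 1 contains.

Now evaluate $Z$ on two new blocks:
$$
z=u+\sum_rZ_r(\omega^{2t+1}),\qquad z'=u+\sum_rZ_r(\omega^{2t+2}).
$$
Let $S$ index the $s$ largest coordinates of $|z|$. The next state is
$$
u^{\rm new}=z'_S,\qquad B_r^{\rm new}(\omega)=\{Z_r(\omega)-Z_r(\omega^{2t+2})\}_S . \tag{5.4}
$$
To evaluate a series on a new block, one reruns the earlier steps on that block and its $k$ shifts, using the stored centers and supports. This gives the operation count in Section 3.2.

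From the state at step $T$, output
$$
\tilde\theta=Uu,\qquad\tilde a=F'(\tilde\theta),\qquad \hat c=F(\tilde\theta)-\tilde a\tilde\theta+\sum_rQ^F_r(\omega^*).
$$
In the dense case, let $\hat S$ contain all coordinates. In the sparse case, let $\hat S=\{j:|u_j|\ge\ell^6/2\}$.

**Proposition 5.2.** *Under the assumptions of Section 5.1, these statistics satisfy H1 and H2.*

## 6 Technical details

Throughout this section $n$ is sufficiently large.

### 6.1 Preliminary results

*Proof of Lemma 5.1.* Fix $\gamma>1$, chosen arbitrarily in the Hölder case. Compactly supported cutoff functions of Gevrey order $\gamma$ exist. Let $\chi$ be one with values in $[0,1]$, equal to 1 on $I$, and supported in a small neighborhood of $I$. Put $H_0=\chi f$. Let $F_0$ agree with $f$ on $I$ and have derivative $\chi f'+1-\chi$.

Let the Fourier transform of $\varphi$ be an even cutoff of the same order that equals 1 near zero. Then $\int\varphi=1$ and all higher moments of $\varphi$ vanish. The function $\varphi$ is entire, and integration by parts gives
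$$
\int|x|^m|\varphi(x)|\,dx\le C^{m+1}(m!)^\gamma,\qquad \sup_{|t|\le1}\int|\varphi(x+it)|\,dx<\infty .
$$

Let $F,H$ be the convolutions of $F_0,H_0$ with $\varphi(\cdot/\varrho)/\varrho$. Then $H$, $F'$ and $H'$ are bounded on $|\mathrm{Im}\,z|\le\varrho$, uniformly in $\varrho$. Also $F'\to F_0'$ uniformly on $\mathbb R$, and $\inf F_0'>0$. Together with Cauchy's estimate, this gives (5.1).

In the Hölder case, Taylor's formula and the vanishing moments give $\zeta=O(\varrho^\alpha)$. In the Gevrey case they give $\zeta\le C^{m+1}\varrho^m(m!)^{2\gamma-1}$ for every $m\ge1$. Taking $m=\ell$ yields $\zeta\le C(C/\ell)^\ell\le e^{-2\ell}$. $\square$

The event $\max_i|\epsilon_i|\le4\sigma\ell$ fails with probability at most $2ne^{-4\ell}$. We may therefore condition on it while proving Proposition 5.2. The responses remain independent, they satisfy $|y_i|\le C\ell$, and their means change by $O(\ell e^{-4\ell})$. Denote the new mean vector by $\mu$. By (5.2),
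$$
\|\mu-F(\theta)\|+\|\mu-H(\theta)\|=O(\ell^{-4}). \tag{6.1}
$$
From now on, the responses recorded in any argument $\omega$ are restricted to $[-C\ell,C\ell]$.

We repeatedly use the following property of the random assignment. Conditionally on any initial collection of blocks, each later block has independent coordinates $\omega_i$. Its conditional law is the same for all later blocks and is invariant under $\tau$.

We also use Theorem 2 of Boucheron et al. (2005) in the following form. Let $Y$ be a function of independent variables, and let $Y^{(i)}$ be obtained by resampling the $i$th variable. Then, for $x\ge2$,
$$
\|Y-\mathsf EY\|_{L^x}\le4\sqrt x\,\Big\|\Big(\sum_i(Y^{(i)}-Y)^2\Big)^{1/2}\Big\|_{L^x}. \tag{6.2}
$$

Put $q=k\ell$. For $r\le k$ we have $q/r\ge\ell$. Hence taking a maximum of $n$ or $p$ variables increases an $L^{q/r}$ bound by at most a factor $e$. For a $p\times p$ matrix $G$, let $\|G\|_*=\max_{|S|\le3s}\|G_{SS}\|$.

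**Lemma 6.1.** *Let $a\in[-L,L]^n$ be determined by an initial collection of blocks, and let $E_j$ refer to a later block. Then the $L^q$ norms of*
$$
\|U^\top\mathrm{diag}[E_ja]U\|_*\quad\text{and}\quad\|U^\top\mathrm{diag}[1_{\mathcal R}]U\|_*
$$
*are $O(1/\ell)$.*

*Proof.* For independent random signs $\xi_i$, the inequality of Rudelson and Vershynin (2008), as stated in Foucart and Rauhut (2013, Lemma 12.36), gives
$$
\mathsf E\|U^\top\mathrm{diag}[\xi]U\|_*\le C\ell^2\sqrt{3s}\,\max_{i,j}|U_{ij}|\;\|U^\top U\|_*^{1/2}\le C\ell^2\sqrt h .
$$
By symmetrization and contraction, twice this bound holds for any independent centered $\xi_i\in[-1,1]$.

The norm is a convex function of $\xi$. It is $\sqrt h$-Lipschitz, since $\sum_i(U_i^\top w)^4\le h$ for unit vectors $w$ with $|\mathrm{spt}(w)|\le3s$. It therefore exceeds its mean by $x$ with probability at most $e^{-x^2/(8h)}$ (Boucheron et al., 2013, Theorem 6.10). Its $L^q$ norm is thus $O(\ell^2\sqrt h)$.

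Centering $1_{\mathcal R}$ now gives the second claim. For the first, let $\mathcal R_0\subset\mathcal R$ be the rows in the initial blocks. The conditional mean of $D_j$ is $\pi1_{\mathcal R_0^c}$, where $\pi=1+O(1/\ell)$. Write
$$
E_j=(D_j-\pi1_{\mathcal R_0^c})+(\pi-1)1_{\mathcal R_0^c}-1_{\mathcal R_0}.
$$
The preceding bound, applied conditionally, shows that the first part contributes $O(M\ell^2\sqrt h)=o(1/\ell)$. The second contributes $O(1/\ell)$. The third contributes at most $L\|U^\top\mathrm{diag}[1_{\mathcal R}]U\|_*$. $\square$

### 6.2 Differences of products

For a vector-valued function $A$ of $\omega$ and a second argument $\omega'$, let $\nabla A$ be the matrix whose $i$th column is $A(\omega^{(i)})-A(\omega)$. Here $\omega^{(i)}$ is $\omega$ with $\omega_i$ replaced by $\omega_i'$. Let $\mathrm{row}(P)$ be the largest Euclidean norm of a row of $P$.

For $B$ with values in $\mathbb R^p$ and $A$ with values in $\mathbb R^n$, define the following functions of $\omega$:
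$$
\mathsf d(B)=\sup_{\omega'}\max_{|S|\le s}\|\nabla B_S\|,\qquad
\mathsf n(A)=\|A\|_\infty+\sup_{\omega'}\max\{\mathrm{row}(\nabla A),\sqrt h\,\|\nabla A\|\}.
$$
Both are subadditive. Coefficients computed from earlier blocks are held fixed when differences are taken.

**Lemma 6.2.** *Let $B$ be supported on a fixed set of at most $s$ coordinates, and let $a\in[-L,L]^n$ not depend on $\omega$. Then:*

1. $\mathsf n(AA')\le\mathsf n(A)\,\mathsf n(A')$.
2. $\mathsf n(UB)\le\|UB\|_\infty+\sqrt h\,\mathsf d(B)$.
3. $\mathsf d(U^\top A)\le\mathsf n(A)/\sqrt h$ *and* $\mathsf d(U^\top[E_1A])\le2M\mathsf n(A)/\sqrt h$.
4. $\mathsf d(U^\top[E_1a\,UB])\le\|U^\top\mathrm{diag}[E_1a]U\|_*\,\mathsf d(B)+LM\,\mathsf n(UB)$.

*Proof.* With $\odot$ denoting the entrywise product,
$$
\nabla(AA')=\mathrm{diag}[A]\nabla A'+\mathrm{diag}[A']\nabla A+\nabla A\odot\nabla A' .
$$
Clearly $\mathrm{row}(P\odot P')\le\mathrm{row}(P)\,\mathrm{row}(P')$. For unit vectors $v,w$, the Cauchy–Schwarz inequality gives Schur's bound
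$$
|v^\top(P\odot P')w|\le\Big(\sum_{i,j}v_i^2P_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}P_{ij}'^2w_j^2\Big)^{1/2}\le\mathrm{row}(P)\,\|P'\|.
$$
This proves part 1. Part 2 and the first half of part 3 follow from $\|U_S\|\le1$ and $\mathrm{row}(U_S)\le\sqrt h$.

Changing $\omega_i$ changes only coordinate $i$ of $E_1$, and by at most $M$. Hence
$$
\nabla(E_1A)=\mathrm{diag}[E_1]\nabla A+P,
$$
where $P$ is diagonal and $|P_{ii}|\le M|A_i(\omega^{(i)})|\le M\mathsf n(A)$. Since $\|E_1\|_\infty\le M$ and $h\le1$, the rest of part 3 follows. Taking $A=a\,UB$ gives part 4. $\square$

### 6.3 Fluctuations of the series

For series determined by an initial collection of blocks, put
$$
\mathsf D(B)=\sum_{r=1}^k2^r\|\mathsf d(B_r)(\omega)\|_{L^{q/r}},\qquad 
\mathsf N(A)=\sum_{r=1}^k2^r\|\mathsf n(A_r)(\omega)\|_{L^{q/r}} .
$$
Here $\omega$ is any later block, and the norms are unconditional. The choice of the later block does not matter, and neither does a shift by $\tau$. Lemma 6.2(1) and Hölder's inequality give
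$$
\mathsf N(A*A')\le\mathsf N(A)\,\mathsf N(A'). \tag{6.3}
$$

**Lemma 6.3.** *Uniformly over the steps of the recursion,*
$$
\mathsf D(Z)=O(\ell^4),\qquad\mathsf N(A)=O(\sqrt h\,\ell^5),\qquad\mathsf N(Q^\Phi)=O(h\ell^{10}/\varrho).
$$

*Proof.* Let $\Gamma=C_0\ell^4$, with $C_0$ to be chosen. We show by induction that
$$
\mathsf D(B)\le\Gamma,\qquad \mathsf N(A)\le\delta_0:=(8e\sqrt q+1)\sqrt h\,\Gamma. \tag{6.4}
$$
This holds at step 0. Assume it holds at step $t$. By (5.2), $\delta_0=O(\varrho\ell^{-7})$. Hence (5.1) and (6.3) give
$$
\mathsf N(Q^\Phi)\le L\varrho\sum_{m\ge2}(\delta_0/\varrho)^m\le2L\delta_0^2/\varrho .
$$
We bound the four parts of $Z$ in turn.

- The part $B-L^{-1}U^\top[F'(\tilde\theta)UB]$ contributes at most $(1-\kappa)\Gamma$, because
$$
\|\mathrm{Id}-L^{-1}U^\top\mathrm{diag}[a]U\|_*\le1-\kappa\quad\text{for all }a\in[d,L]^n. \tag{6.5}
$$
- The part $L^{-1}U^\top\{E_1*H'(\tilde\theta)A\}$ contributes at most $O(\Gamma/\ell)+2M\delta_0$. This follows from Lemma 6.2(4), Lemma 6.1 and Hölder's inequality.
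- The matrix $\nabla R$ is diagonal with entries $O(M\ell)$, because $H$ is bounded. Thus $L^{-1}U^\top R$ contributes at most $C_1\ell^4$, where $C_1$ does not depend on $C_0$.
- By Lemma 6.2(3), the part $L^{-1}U^\top\{Q^F+E_1*Q^H\}$ contributes $O(M\delta_0^2/(\varrho\sqrt h))=O(\ell)$.

Therefore $\mathsf D(Z)\le(1-\kappa)\Gamma+C_1\ell^4+o(\ell^4)$. With $C_0=2C_1/\kappa$, this is at most $\Gamma$. Subtracting a constant and restricting coordinates do not increase $\mathsf d$, so $\mathsf D(B^{\rm new})\le\Gamma$.

Next condition on the first $2t+1$ blocks, which fixes $Z$ and $S$. The $i$th coordinate of $U(Z_r)_S$ has the same conditional mean on $\omega^{2t+2}$ as on any later block. The sum of its squared differences is at most $h\,\mathsf d(Z_r)^2$. Apply (6.2) conditionally to each of the two blocks, remove the conditioning, and maximize over $i$. This gives
$$
\big\|\,\|UB_r^{\rm new}\|_\infty\big\|_{L^{q/r}}\le8e\sqrt{qh}\,\|\mathsf d(Z_r)\|_{L^{q/r}} .
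$$
Lemma 6.2(2) now yields the second inequality of (6.4) at step $t+1$. $\square$

### 6.4 Contraction of the bias

Let $\mathcal B$ be generated by the assignment of all rows and the responses in the first $2T$ blocks. For a series $A$, write
$$
\bar A_{r,j}=\mathsf E[A_r(\tau^j\omega^*)\mid\mathcal B].
$$
In this subsection, $D_j$ and $E_j$ refer to $\omega^*$. Given $\mathcal B$, the folds of $\omega^*$ are independent. Hence
$$
\overline{(A*A')}_{r,j}=\sum_{r'=1}^{r-1}\bar A_{r',j}\,\bar A'_{r-r',\,j+r'} . \tag{6.6}
$$

At step $t$, define
$$
b^{(j)}=u+\sum_r\bar B_{r,j},\qquad w^{(j)}=u+\sum_r\bar Z_{r,j},\qquad e_t=\max_j\|b^{(j)}-b\| .
$$
The recentering in (5.4) cancels in the sum, so the next value of $b^{(j)}$ is exactly $(w^{(j)})_S$. Also put
$$
a=\int_0^1H'(\theta+x(\tilde\theta-\theta))\,dx .
$$
This vector is a function of the first $2t$ blocks.

There is an event in $\mathcal B$, of probability $1-o(1)$, on which the following hold for all steps and all $j$:
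$$
\sum_r2^r\max_j\|\bar A_{r,j}\|_\infty\le\delta,\quad\text{where }\delta=e\delta_0=O(\varrho\ell^{-7}), \tag{6.7}
$$
$$
\|U^\top\mathrm{diag}[E_ja]U\|_*+\|U^\top\mathrm{diag}[1_{\mathcal R}]U\|_*=O(1/\ell), \tag{6.8}
$$
$$
\|z-w^{(j)}\|_\infty+\|z'-w^{(j)}\|_\infty=O(\ell^5)\quad(t<T). \tag{6.9}
$$

To see this, note that a variable exceeds $e$ times its $L^{q/r}$ norm with probability at most $e^{-\ell}$, and that only $O(\ell^3)$ variables are involved. The moment bounds for (6.7) come from Lemma 6.3 and Jensen's inequality. Those for (6.8) come from Lemma 6.1.

For (6.9), the evaluations of $Z_r$ on $\omega^{2t+1}$, $\omega^{2t+2}$ and $\tau^j\omega^*$ have the same mean given the first $2t$ blocks. By (6.2), the maximal coordinate of each deviation from that mean has $L^{q/r}$ norm at most $4e\sqrt q\,\|\mathsf d(Z_r)\|_{L^{q/r}}$. Jensen's inequality transfers this bound to $\bar Z_{r,j}$. The sum over $r$ is $O(\sqrt q\,\ell^4)=O(\ell^5)$.

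We work on this event for the rest of the subsection.

**Lemma 6.4.** *Let $x^{(j)}=\sum_r\bar A_{r,j}=Ub^{(j)}-\tilde\theta$. For $\Phi\in\{F,H\}$,*
$$
\Big\|\sum_r\bar Q^\Phi_{r,j}-\big\{\Phi(Ub^{(j)})-\Phi(\tilde\theta)-\Phi'(\tilde\theta)x^{(j)}\big\}\Big\|=O(2^{-k}\sqrt n+\ell^{-6}e_t).
$$

*Proof.* Let $\Delta=\max_{j,j'}|x^{(j)}-x^{(j')}|$, with the maximum taken coordinatewise. Then $\|\Delta\|\le2\sqrt k\,e_t$. Consider
$$
P_m=\sum_{r_1,\dots,r_m=1}^k\bar A_{r_1,j}\,\bar A_{r_2,\,j+r_1}\cdots\bar A_{r_m,\,j+r_1+\dots+r_{m-1}} .
$$
By (6.6), the terms with $r_1+\dots+r_m\le k$ add up to $\sum_r\overline{(A^{*m})}_{r,j}$. By (6.7), the other terms contribute at most $2^{-k}\delta^m$ in each coordinate.

Summing over $r_m$ first produces a factor $x^{(j')}$, where $j'$ depends on the preceding indices. Thus $|P_m-x^{(j)}P_{m-1}|\le\delta^{m-1}\Delta$. Since $|x^{(j)}|\le\delta$, induction gives
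$$
\Big|\sum_r\overline{(A^{*m})}_{r,j}-(x^{(j)})^m\Big|\le2^{-k}\delta^m+(m-1)\delta^{m-1}\Delta .
$$
This holds also for $m>k$, when $A^{*m}=0$. Multiply by the Taylor coefficients of $\Phi$, use (5.1), and sum over $m\ge2$. The coordinatewise error is $O(2^{-k}+\delta\Delta/\varrho)$, which proves the claim. $\square$

**Lemma 6.5.** $e_T=O(1/\ell)$.

*Proof.* By Lemma 6.4, $\sum_r\overline{\Phi[A]}_{r,j}$ equals $\Phi(Ub^{(j)})-\Phi(\tilde\theta)$ up to the error stated there. Moreover,
$$
\sum_r\overline{(E_1*H[A])}_{r,j}=E_{j+1}\sum_{r<k}\overline{H[A]}_{r,j+1}.
$$
By (6.6) and (6.7), the omitted vector $\overline{H[A]}_{k,j+1}$ is $O(2^{-k})$ in each coordinate.

Substitute these expressions in (5.3). Use $D_{j+1}\mu=\mu+E_{j+1}\mu$, (6.1), and $\|E_{j+1}\|_\infty\le\ell^3$. We obtain
$$
\begin{aligned}
w^{(j)}-b={}&b^{(j)}-b-L^{-1}U^\top\{F(Ub^{(j)})-F(\theta)\}\\
&-L^{-1}U^\top\big[E_{j+1}\{H(Ub^{(j+1)})-H(\theta)\}\big]+U^\top\xi,
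\end{aligned}
$$
where $\|\xi\|=O((1+e_t)/\ell)$.

The first line is controlled by (6.5) and the mean value theorem. For the second line, (5.1) and (6.7) give, coordinatewise,
$$
H(Ub^{(j+1)})-H(\theta)=\{a+O(\delta/\varrho)\}\,U(b^{(j+1)}-b).
$$
The term with $a$ is controlled by (6.8), and the other term by $M\delta/\varrho=O(\ell^{-4})$. Let $S'$ be the union of $S$, $S_*$ and the current support. Then $|S'|\le3s$, so
$$
N_j:=\|(w^{(j)}-b)_{S'}\|\le(1-\kappa+O(1/\ell))\,e_t+O(1/\ell). \tag{6.10}
$$

In the dense case, $e_{t+1}=\max_jN_j$. In the sparse case, write $w=w^{(j)}$. Some coordinate in $S\setminus S_*$ has $|w_i|\le N_j/\sqrt{s-|S_*|}$. By the choice of $S$ and (6.9), every $m\in S_*\setminus S$ satisfies
$$
|w_m|\le \frac{N_j}{\sqrt{s-|S_*|}}+O(\ell^5)\le\frac{N_j}{\sqrt{s-|S_*|}}+O(1/\ell)\,|b_m| .
$$
Now $|S_*|/(s-|S_*|)\le\kappa^2/4$ and $\|b_{S_*\setminus S}\|\le\|w_S-b\|$. Therefore
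$$
\|w_S-b\|\le N_j+\|w_{S_*\setminus S}\|\le(1+\kappa/2)N_j+O(1/\ell)\,\|w_S-b\| .
$$

In both cases, (6.10) gives
$$
e_{t+1}\le(1-\kappa/3)\,e_t+O(1/\ell).
$$
Finally, $e_0=\|b\|=O(\sqrt n)$ because $Ub\in I^n$, and $(1-\kappa/3)^T\le e^{-\ell}$. $\square$

### 6.5 Proofs of the upper bounds

*Proof of Proposition 5.2.* Consider the state at step $T$, on the event of Section 6.4. We have
$$
\|\tilde\theta-\theta\|_\infty\le\delta+\sqrt h\,e_T=o(\varrho).
$$
Since $|F''|\le2L/\varrho$ and $F'\to f'$ on $I$, it follows that $\|\tilde a-f'(\theta)\|_\infty=o(1)$. By (6.9) at the preceding step, $\|u-b\|_\infty\le O(\ell^5)+e_T$. Hence $\hat S=S_*$ in the sparse case. Together with (6.8), this proves H1.

For H2, put $Q_0=F(\theta)-F(\tilde\theta)-F'(\tilde\theta)(\theta-\tilde\theta)$. Then
$$
c-\hat c=\{f(\theta)-F(\theta)\}+\Big\{Q_0-\sum_r\bar Q^F_{r,0}\Big\}-\sum_r\{Q^F_r(\omega^*)-\bar Q^F_{r,0}\}.
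$$
The first term has norm at most $\sqrt n\,\zeta=o(1)$. By Lemmas 6.4 and 6.5, the second has norm at most $2Le_T+o(1)=o(1)$.

Given $\mathcal B$, the coordinates of $\omega^*$ are independent. Apply (6.2) conditionally with $x=2$. For a $\mathcal B$-measurable $w$ with $\|w\|\le1$, the inner product of $w$ with the third term then has $L^2$ norm
$$
O(\mathsf N(Q^F)/\sqrt h)=O(\sqrt h\,\ell^{10}/\varrho)=O(\ell^{-2}).
$$
This proves H2. $\square$

*Proof of Theorem 3.1.* Let $U=X(X^\top X)^{-1/2}O$ and $b=O^\top(X^\top X)^{1/2}\beta$, with $O$ orthogonal. If $O$ is uniformly distributed, a given entry of $U$ exceeds $2\sqrt{\ell h(X)/p}$ in absolute value with probability at most $2e^{-2\ell}$. We can thus fix $O$ so that no entry does.

This is the dense case with $\lambda=1$ and $h\le12\ell\,h(X)$. Since $p\le n$, we have $\ell\asymp\ln n$.

In case (a), take $\varrho=\ell^{-2\gamma}$. Then (5.2) holds for any $K>25+4\gamma$. For analytic $f$ we may take $\gamma=6/5$, so $K=30$ suffices. In case (b), (5.2) holds with $\varrho=n^{-\nu'/2}$, where $1/\alpha<\nu'<\nu$.

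The contrast $v^\top\beta$ is the inner product of $b$ with a vector of norm $\|v\|_X$. Propositions 2.1 and 5.2 give the result. $\square$

*Proof of Theorem 3.2.* Take $U=X/\sqrt n$, $b=\sqrt n\,\beta$, $\varrho=\ell^{-2\gamma}$, $K=25+4\gamma$ and $c_0=\kappa^2/5$. Then $h\le3s/n$, and the assumptions of the sparse case hold. Apply Propositions 2.1 and 5.2. $\square$

### 6.6 Proof of Theorem 4.1

The sufficiency statements follow from Theorem 3.1, since $v^\top\Xi$ has variance $O(\|v\|_X^2)$. For necessity we use the design (3.2) and the moment matching method of Lepski et al. (1999).

Let $g=f^{-1}$. For a compact interval $V\subset f(I)$, let $\mathcal E_r(V)$ be the uniform distance on $V$ from $g$ to the polynomials of degree at most $r$. By the Hahn–Banach theorem, there are probability measures $\pi_0,\pi_1$ on $V$ whose moments agree up to order $r$ and for which
$$
\int g\,d(\pi_1-\pi_0)=2\mathcal E_r(V).
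$$

Draw the $p$ group success probabilities independently from $\pi_0$, or independently from $\pi_1$. Under either prior, Chebyshev's inequality puts $\beta_1$ within $2|g(V)|/\sqrt p$ of its prior mean with probability at least $15/16$. Here $|g(V)|$ is the length of $g(V)$.

Suppose the two marginal laws of $y$ are within $1/4$ in total variation. Then, under one of the priors, any given estimator is at distance at least $\mathcal E_r(V)$ from the prior mean with probability at least $3/8$. Since $3/8-1/16>1/4$, linear precision with $\eta=1/4$ forces
$$
\mathcal E_r(V)\le C/\sqrt n+2|g(V)|/\sqrt p. \tag{6.11}
$$

*Part 1.* Take $V=f(I)$ and $r=m$. The likelihood of a group is a polynomial of degree $m$ in its success probability, so the two marginal laws coincide. We may assume $K\ge1$. For each large $m$, let $p$ be the largest power of two with $\ln(mp)\le m^{1/K}$. Then $h(X)\le(\ln n)^{-K}$, and (6.11) gives
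$$
\mathcal E_m(V)=O\big(e^{-m^{1/K}/3}\big).
$$

Let $g_m$ be the best approximating polynomials. Apply Markov's inequality for polynomials $j$ times to each $g_m-g_{m-1}$, and sum over $m$. This shows that $g$ is smooth, with
$$
\sup_V|g^{(j)}|\le C^{j+1}\sum_mm^{2j}e^{-m^{1/K}/3}\le C_1^{j+1}(j!)^{2K}.
$$
The inverse of a Gevrey function with nonvanishing derivative is Gevrey of the same order (Komatsu, 1979). Since $I$ is arbitrary, $f$ is Gevrey.

*Part 3.* Repeat the argument with the constraint $\ln(mp)\le c_1m$. It gives
$$
\limsup_m\mathcal E_m(V)^{1/m}\le e^{-c_1/2}.
$$
By Bernstein's theorem (DeVore and Lorentz, 1993, Chapter 7), $g$ extends analytically to a neighborhood of $V$ if this upper limit is less than 1. It extends to an entire function if the upper limit is 0. Both assertions follow.

*Part 2.* Fix $\eta'\in(0,1)$ and an integer $r>1/(\nu\eta')$. Let $V\subset f(I)$ have small length $w$. Put $m=\lfloor w^{-2/(1+2\eta')}\rfloor$, and let $p$ be the largest power of two with $mp\le m^{1/\nu}$. Then
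$$
h(X)\le n^{-\nu},\qquad n\asymp m^{1/\nu},\qquad w\sqrt m\le m^{-\eta'} .
$$

For complex $z$, the vector of $\mathrm{Binomial}(m,z)$ probabilities has $L_1$ norm $(|z|+|1-z|)^m$. This is bounded when $z$ is within $m^{-1/2}$ of $f(I)$, because there $|z|+|1-z|\le1+C(\mathrm{Im}\,z)^2$. By Cauchy's estimate, the vector differs on $V$ from a polynomial of degree $r$ by $O((w\sqrt m)^{r+1})$ in $L_1$.

The two marginal laws of $y$ are therefore within $O(pm^{-\eta'(r+1)})=o(1)$ in total variation. Since $|g(V)|=O(m^{-1/2})$, (6.11) gives, uniformly in $V$,
$$
\mathcal E_r(V)=O(n^{-1/2})=O(w^{\alpha'}),\qquad\alpha'=\frac1{\nu(1+2\eta')} .
$$

Differences of order $r+1$ annihilate polynomials of degree $r$. Hence the modulus of smoothness of $g$ of order $r+1$ is $O(w^{\alpha'})$. As $r+1>\alpha'$, this implies $g\in C^\alpha$ on $f(I)$ for every $\alpha<\alpha'$ (DeVore and Lorentz, 1993, Chapter 2). Because $g'>0$, the same holds for $f$ on $I$. Letting $\eta'\to0$ completes the proof. $\square$
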